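\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}

\title{On the Distributions Admitting Independent Linear Forms with Finitely Valued Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider two linear forms in independent variables whose coefficient matrix is random and takes finitely many values. Under a non-proportionality condition on the coefficients, we determine which distributions a variable entering both forms can have when the forms are independent. They are exactly the distributions whose characteristic functions have a rational addition theorem in several variables, regular at the origin. On the positive half-line they are exactly those whose Laplace transforms are ratios of exponential polynomials with real exponents and with denominator not vanishing at zero. For identically distributed positive variables with a smooth density, such forms exist if and only if the Laplace transform is rational and has a zero of odd order at infinity. Each of the latter distributions is characterized, up to a scale factor, by the independence of suitable forms.
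\end{abstract}

\section{Introduction}\label{s1}

By the theorem of Darmois and Skitovich (see \cite{KLR}), a variable entering both of two independent linear forms with constant coefficients is normal. Linnik and Zinger \cite{LZ} began the study of forms with random coefficients, again with the normal law in view. As reported in \cite{KV}, Zinger expected that properties of this kind would single out other laws too. Klebanov confirmed this for the hyperbolic secant distribution \cite{K19a} and for the symmetric two-point distribution \cite{K19b}. Klebanov and Vol'kovich \cite{KV} added the exponential distribution: for positive independent identically distributed (i.i.d.) $X,Y$ and a Bernoulli variable $\varepsilon_p$ independent of them, the forms
\begin{equation}\label{kv}
(1-p)X+\varepsilon_pY\qquad\text{and}\qquad pX+(1-\varepsilon_p)Y
\end{equation}
are independent exactly when $X$ is exponential. Analogues with thinning in place of multiplication appear in \cite{K22}, and related identical distribution problems on groups in \cite{F}. Chistyakov and G\"otze \cite{CG} gave a general description for mutually independent coefficients. In the examples above, however, the coefficients depend on one another.

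Each of these examples starts from one particular pair of forms. Behind them lies the question of which distributions can occur at all. The purpose of this paper is to answer it for forms in any number of variables, with a coefficient matrix taking any finite number of values. We impose one non-proportionality condition, called (S) below, which holds in the examples of \cite{K19a,K19b,KV}. No moments are assumed. Theorem \ref{th1} gives a necessary and sufficient condition on the whole line. Theorem \ref{th2} turns it into an explicit list on the half-line. Theorem \ref{th3} finds all smooth densities on the half-line which, like the exponential one, are characterized by such forms in i.i.d. variables.

\section{Common terms of independent forms with random coefficients}\label{s2}

Let $X_1,\dots,X_n$ be independent real random variables, and put
\begin{equation}\label{forms}
L_1=a_1X_1+\dots+a_nX_n,\qquad L_2=b_1X_1+\dots+b_nX_n .
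\end{equation}
Throughout, the matrix with columns $(a_j,b_j)$ is random, is independent of $(X_1,\dots,X_n)$, and takes finitely many values. We use the following condition.
\begin{enumerate}
\item[(S)] There are constants $a\ne0$, $b\ne0$ such that the first column equals $(a,b)$ with positive probability. Apart from this, no column has a non-zero multiple of $(a,b)$ among its values.
\end{enumerate}
Call a distribution \emph{admissible} if it is the distribution of $X_1$ for some independent forms (\ref{forms}) satisfying (S).

For $x\in\R^k$ write $\sigma=x_1+\dots+x_k$ and $x_S=\sum_{i\in S}x_i$. The letter $S$ always denotes a \emph{proper} subset of $\{1,\dots,k\}$. Polynomials have complex coefficients unless stated otherwise. We say that a characteristic function $\varphi$ \emph{has an addition theorem} if for some $k\ge2$, in a neighborhood of $x=0$,
\begin{equation}\label{add}
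\varphi(x_1+\dots+x_k)=R\bigl(\varphi(x_{S_1}+c_1),\dots,\varphi(x_{S_q}+c_q)\bigr).
\end{equation}
Here the $c_j$ are real, and $R$ is a rational function whose denominator is not zero at $(\varphi(c_1),\dots,\varphi(c_q))$.

\begin{thm}\label{th1}
The distribution of a real random variable $X$ is admissible if and only if its characteristic function $\varphi$ has an addition theorem. In this case $\E e^{\rho|X|}<\infty$ for some $\rho>0$, and $\varphi$ extends to a meromorphic function on $\C$.
\end{thm}

We need two lemmas. The first removes the unknown characteristic functions of $X_2,\dots,X_n$ from the independence equation. Say that a function on $\R^k$ \emph{splits} if it is a polynomial in continuous functions, each of which depends on at most $k-1$ of the variables.

\begin{lem}\label{l1}
Let $N,D$ be continuous functions on $\R$. Suppose that $A,B$ split and
\begin{equation}\label{rel}
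A(x)N(\sigma)=B(x)D(\sigma)\ \text{ near }x=0,\qquad A(0)\ne0 .
\end{equation}
Then (\ref{rel}) also holds with some $A,B$ that are polynomials in the functions $N(x_S+c)$, $D(x_S+c)$, $c\in\R$.
\end{lem}
\begin{proof}
Let $\cF$ be a family of proper subsets of $\{1,\dots,k\}$, closed under taking subsets. Let $\cR(\cF)$ be the algebra generated by all the functions $N(x_S+c)$, $D(x_S+c)$ and by the continuous functions of $(x_i)_{i\in T}$, $T\in\cF$. Suppose that the identity in (\ref{rel}) holds with $A,B\in\cR(\cF)$ near a point $x^*$ at which $\sigma=0$ and $A\ne0$. Let $T\neq\emptyset$ be a maximal member of $\cF$. We show that the same is true, near another such point, for $\cR'=\cR(\cF\setminus\{T\})$.

Write $x=(y,z)$ with $y=(x_i)_{i\in T}$, and
\[
A=\sum_m\alpha_m(y)A_m,\qquad B=\sum_m\alpha_m(y)B_m,\qquad A_m,B_m\in\cR'.
\]
Let $W$ be the vector with components $A_mN(\sigma)-B_mD(\sigma)$. On an open neighborhood $U\times V$ of $x^*$ we have $A\ne0$ and $\sum\alpha_m(y)W_m(y,z)=0$. Since $T$ is proper, we can shrink $U$ so that for each $y\in U$ there is $z\in V$ with $\sigma(y,z)=0$.

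Choose $y_0\in U$ and $z_1,\dots,z_r\in V$ so that the vectors $W(y_0,z_j)$ are linearly independent and $r$ is as large as possible. For $y$ near $y_0$ the vectors $W(y,z_j)$ stay independent, so their span contains $W(y,z)$ for all $z\in V$. There is a vector $\beta(y)$, polynomial in the components of the $W(y,z_j)$, such that
\[
\sum_m\beta_m(y)W_m(y,z_j)=0\quad(j=1,\dots,r),\qquad \beta(y_0)=\alpha(y_0).
\]
Indeed, take an $r\times r$ minor $\Delta(y)$ with $\Delta(y_0)\ne0$. Keep the coordinates outside this minor equal to those of $\alpha(y_0)$, find the others by Cramer's rule, and multiply by $\Delta(y)/\Delta(y_0)$. If $r=0$, take $\beta=\alpha(y_0)$.

Fixing $z$ maps $\cR'$ into itself and turns $N(\sigma),D(\sigma)$ into elements of $\cR'$. Hence $A'=\sum\beta_mA_m$ and $B'=\sum\beta_mB_m$ belong to $\cR'$. They satisfy $A'N(\sigma)=B'D(\sigma)$ for $y$ near $y_0$ and $z\in V$. At a point $(y_0,z_0)\in U\times V$ with $\sigma=0$ we have $A'=A\neq0$, as required.

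Starting from the family of all proper subsets, we reach $\cF=\{\emptyset\}$ in finitely many steps. Moving the final point to the origin preserves $\sigma$ and changes only the constants $c$.
\end{proof}

The second lemma builds independent forms from an identity. Let $\cA$ be the algebra of finite sums $\sum_{m\ge0}u^m\int e^{iuy}\,d\nu_m(y)$, where the $\nu_m$ are complex measures with $\int e^{\rho|y|}d|\nu_m|<\infty$ for some $\rho>0$.

\begin{lem}\label{l2}
Let $\ell_1,\dots,\ell_q$ be real linear forms in $(s,t)$, none proportional to $s+t$. Let $A,B$ be polynomials in functions $\alpha(\ell_i)$, $\alpha\in\cA$, with $A(0,0)\ne0$. If a characteristic function $\varphi$ satisfies $A(s,t)\varphi(s+t)=B(s,t)$ on $\R^2$, then its distribution is admissible.
\end{lem}
\begin{proof}
Call a function $Q$ Hermitian if $Q(-v)=\overline{Q(v)}$. We normalize $A(0,0)=B(0,0)=1$. Since $\varphi$ is Hermitian, we may replace $A$ and $B$ by their Hermitian parts.

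Put $\chi_T(u)=(1+T^2u^2)^{-r}$ with an integer $r\ge2$. Let $\alpha\in\cA$ be Hermitian with $\alpha(0)=0$. We claim that $(1\pm\sqrt T\alpha)\chi_T$ are characteristic functions if $r$, and then $T$, are large enough. The density corresponding to $\chi_1$ belongs to $C^{2r-2}$ and equals $e^{-|x|}P(|x|)$, where the polynomial $P$ has positive coefficients. So the density $p_T$ corresponding to $\chi_T$ satisfies
\[
|p_T^{(m)}|\le CT^{-m}p_T\quad(m\le 2r-2),\qquad |p_T(x-y)-p_T(x)|\le(e^{C|y|/T}-1)p_T(x).
\]
Since $\nu_0(\R)=\alpha(0)=0$, the function $\alpha\chi_T$ is the Fourier transform of a real function bounded in modulus by $O(1/T)\,p_T$. The claim follows.

Now let $Q$ be a Hermitian polynomial in functions $\alpha(\ell_i)$ with $Q(0,0)>0$. Then $Q-Q(0,0)$ is a finite sum of terms $c\prod_{i\in I}\alpha_i(\ell_i)$, where $c$ is real, $I\ne\emptyset$, and the $\alpha_i\in\cA$ are Hermitian and vanish at zero. If we add $|c|T^{-|I|/2}$ to such a term, we obtain the average of
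\[
|c|\,T^{-|I|/2}\prod_{i\in I}\bigl(1+\epsilon_i\sqrt T\alpha_i(\ell_i)\bigr)
\]
over all signs $\epsilon_i$ whose product is the sign of $c$. For large $T$ the added constants sum to less than $Q(0,0)$. Hence, with $H=\prod_i\chi_T(\ell_i)$, the function $QH$ is a finite combination with positive coefficients of products of characteristic functions of $\ell_1,\dots,\ell_q$.

Choose one $H$ that serves for both $Q=A/2$ and $Q=1-B/2$. Then apply the same statement to the even real polynomial $1/H$ and the two forms $s,t$. This gives a characteristic function $g$ such that $g(s)g(t)/H$ is a positive combination of products of characteristic functions of $s$ and of $t$. We have
\[
g(s)g(t)=\frac{g(s)g(t)}{H}\Bigl(\frac{AH}{2}\,\varphi(s+t)+\Bigl(1-\frac B2\Bigr)H\Bigr).
\]
After expansion, the right side is a finite convex combination of products of characteristic functions of linear forms. Assign $X_1$ to the factor $\varphi(s+t)$ and a new independent variable to every other factor. Let the random matrix select one product, with its weight as the probability. A variable whose factor in that product has argument $a's+b't$ receives the column $(a',b')$, and all other variables receive $(0,0)$. Then (S) holds, and $(L_1,L_2)$ has characteristic function $g(s)g(t)$.
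\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
\emph{1. Independence implies (\ref{add}).} Let $\ell_1,\dots,\ell_k$ be the forms $s$, $t$ and $a's+b't$, where $(a',b')$ runs over the non-zero values of the columns other than $(a,b)$. By (S), none of them is proportional to $as+bt$. Conditioning on the matrix, we write $\E e^{isL_1+itL_2}=\E e^{isL_1}\E e^{itL_2}$ as
\begin{equation}\label{ind}
A(s,t)\,\varphi(as+bt)=B(s,t),
\end{equation}
where the left side collects the values of the matrix with first column $(a,b)$. Both $A$ and $B$ are polynomials in characteristic functions of the $\ell_i$, and $A(0,0)=\p\{(a_1,b_1)=(a,b)\}>0$.

Take $v_i\in\R^2$ at which $\ell_i=0$ and $as+bt=1$, and substitute $(s,t)=\sum x_iv_i$. Then $as+bt=\sigma$, and $\ell_i$ does not involve $x_i$. Lemma \ref{l1} with $N=\varphi$, $D=1$ gives (\ref{add}).

From now on we assume only (\ref{add}). As in Zinger's work \cite{Z58}, we obtain moments first and analyticity afterwards. Put $w_j(x)=\varphi(x_{S_j}+c_j)-\varphi(c_j)$. For some $\delta\in(0,1)$ and all small $x$,
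\begin{equation}\label{ser}
\varphi(\sigma)=\sum_\nu r_\nu w(x)^\nu,\qquad C_0:=\sum_\nu|r_\nu|\delta^{|\nu|}<\infty .
\end{equation}

\emph{2. All moments are finite.} Let $m$ be even and $M=km$. Apply to (\ref{ser}), at $x=0$, the symmetric difference with small step $h$, taken $m$ times in each variable. The left side has modulus $h^M\E Z^M$, where $Z=|2\sin(hX/2)|/h\le|X|$.

By the Leibniz rule for differences, a monomial $w^\nu$ of degree $d$ gives $d^M$ products, in which the $M$ operators are distributed among the $d$ factors. A factor receiving no operator is at most $\delta/2$ in modulus if $h$ is small. A factor receiving $l\geq 1$ operators is at most $h^l\E Z^l$. A factor receiving all $M$ operators vanishes, because $w_j$ omits a variable. Each product is therefore at most $(\delta/2)^{d-M}h^M\|Z\|_{M-1}^M$. Summing and using H\"older's inequality, we get
\[
\|Z\|_M\le C_M\|Z\|_{M-1}\le C_M\tau+C_M\|Z\|_M\,\p\{|X|>\tau\}^{1/(M(M-1))}
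\]
for every $\tau>0$, with $C_M$ independent of $h$. For large $\tau$ this gives $\|Z\|_M\le2C_M\tau$. Letting $h\to0$, we find $\E|X|^M<\infty$ by Fatou's lemma.

\emph{3. An exponential moment is finite.} Put $\beta_l=\E|X|^l/l!$ and $\theta=(k-1)/k$. The Taylor series of $w_j$ is majorized by $\sum_{l\ge1}\beta_lx_{S_j}^l$. Compare the coefficients of $(x_1\cdots x_k)^m$ in (\ref{ser}). On the left the modulus is $\beta_MM!/(m!)^k\ge\beta_Mk^M(M+1)^{-k}$. On the right only the terms of $w_j$ of degree $l\le(k-1)m=\theta M$ contribute. Evaluating the majorant at $x_i=\rho/(k-1)$, we see that
\begin{equation}\label{maj}
\sum_{1\le l\le\theta M}\beta_l\rho^l\le\delta\quad\Longrightarrow\quad\beta_M\rho^M\le C_0(M+1)^k\theta^M .
\end{equation}
For $l>2k^2$ let $M$ be the least multiple of $2k$ with $M\ge l$. Then $\theta M<l$. Since $y^l\le1+y^M$ for $y\ge0$, the conclusion of (\ref{maj}) implies
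\[
\beta_l\rho^l\le\eta_l:=1/l!+C_0(l+2k)^{3k}\theta^l .
\]
Choose $l_0\ge2k^2$ with $\sum_{l>l_0}\eta_l\le\delta/2$, and then $\rho>0$ with $\sum_{1\le l\le l_0}\beta_l\rho^l\le\delta/2$. By induction, $\beta_l\rho^l\le\eta_l$ for all $l>l_0$. Thus $\E e^{\rho|X|}<\infty$.

\emph{4. Continuation.} The function $\varphi$ is now holomorphic for $|\operatorname{Im}u|<\rho$. With $x_i=u/k$, formula (\ref{add}) expresses $\varphi(u)$ rationally through the functions $\varphi(|S_j|u/k+c_j)$. This continues $\varphi$ meromorphically to a strip $1/\theta$ times wider. Repetition covers the plane.

\emph{5. Formula (\ref{add}) implies admissibility.} Clear the denominator in (\ref{add}). By analyticity the resulting identity holds on all of $\R^k$. Put $x_1=s+t/k$ and $x_2=\dots=x_k=t/k$. Then $\sigma=s+t$, and no $x_S$ with $S\ne\emptyset$ is proportional to $s+t$. Since $\varphi(\cdot+c)\in\cA$, Lemma \ref{l2} applies.
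\end{proof}

The example (\ref{kv}) concerns positive and identically distributed variables. This suggests two questions.
\begin{enumerate}
\item[1)] What, explicitly, are the admissible distributions on $[0,\infty)$?
\item[2)] Which of them remain when $X_1,\dots,X_n$ are i.i.d., and does independence then characterize them?
\end{enumerate}

{\it We take question 1) first.} By an \emph{exponential polynomial} we mean a finite sum $\sum_jP_j(u)e^{-\lambda_ju}$ with polynomials $P_j$ and real exponents $\lambda_j$.

\begin{thm}\label{th2}
A distribution on $[0,\infty)$ is admissible if and only if its Laplace transform has the form
\begin{equation}\label{ND}
f(u)=\frac{N(u)}{D(u)},\qquad N,D\ \text{exponential polynomials},\quad D(0)\ne0 .
\end{equation}
\end{thm}

Let $\cE$ be the field of all ratios of exponential polynomials. Let $\cB$ be the field of meromorphic functions on $\C$ which, in some right half-plane, are ratios of bounded holomorphic functions. Both fields are invariant under complex translations.

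We shall solve (\ref{add}) in $\cB$ by induction on $k$, using two more lemmas. The first adapts the classical passage from an addition theorem to an algebraic group, which goes back to Weierstrass and Painlev\'e \cite{P}. It uses two known theorems.

\emph{Weil's theorem} \cite{W}. If an irreducible variety has an associative rational law of composition for which $(y,z)\mapsto(yz,z)$ and $(y,z)\mapsto(y,yz)$ are birational, then it is birationally isomorphic, together with this law, to a connected algebraic group.

\emph{Chevalley's theorem} (see \cite{C}). A connected complex algebraic group is an extension of an abelian variety by a connected linear group.

\begin{lem}\label{l3}
Let $g\in\cB$. Suppose that, for uncountably many $h\in\C$, the functions $g(\cdot+h)$ lie in one field of meromorphic functions finitely generated over $\C$. Then $g\in\cE$.
\end{lem}
\begin{proof}
For uncountably many $h$, the function $g(\cdot+h)$ is a ratio of two elements of a fixed finite-dimensional subspace of that field. Let $\gamma_1,\dots,\gamma_d$ be a basis of this subspace. For each $u$ that is not a pole of the $\gamma_i$, consider the following vector of $2d$ meromorphic functions of $h$:
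\begin{equation}\label{vec}
\bigl(\gamma_i(u),\ \gamma_i(u)g(u+h)\bigr)_{i\le d}.
\end{equation}
The determinant of any $2d$ such vectors vanishes for uncountably many $h$, hence identically. So every translate of $g$ is a ratio of elements of the same subspace. The field $K\subset\cB$ generated over $\C$ by all translates is thus a subfield of a finitely generated field, and is itself finitely generated.

Repeat the argument with $\gamma_i\in K$. The vectors (\ref{vec}) lie in a proper $K$-subspace of $K^{2d}$, which gives
\[
g(u+h)=\frac{\sum\alpha_i(h)\gamma_i(u)}{\sum\beta_i(h)\gamma_i(u)},\qquad\alpha_i,\beta_i\in K .
\]
A formula of this kind then holds for every element of $K$.

Identify $K$ with the function field of a variety $V$ by means of a meromorphic map $\pi$ from $\C$ to $V$ with Zariski dense image. The formulas above define a rational law on $V$ with $\pi(u)\pi(h)=\pi(u+h)$. By density it is commutative and associative. Multiplication by $\pi(h)$ induces the translation by $h$ on $K$, so it is birational. These points are dense, and therefore $(y,z)\mapsto(yz,z)$ is birational. By Weil's theorem we may take $V$ to be a connected commutative algebraic group. The formula $\pi(u)=\pi(u+h)\pi(h)^{-1}$ makes $\pi$ a holomorphic homomorphism.

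Suppose that $V$ has a non-trivial abelian variety as a quotient, and embed this quotient in a projective space. Since $K\subset\cB$, in some half-plane $\operatorname{Re}u>c_0$ the image of $\pi(u)$ has bounded holomorphic homogeneous coordinates $\phi_i(u)$. The velocity of this curve is given by a non-zero invariant vector field on a compact group, so its Fubini--Study length is bounded away from zero. Hence the subharmonic function $U=\log\sum|\phi_i|^2$ is bounded above and has Laplacian at least $2c>0$.

Put $\xi=\operatorname{Re}u-c_0$. For every $\tau>0$ the function $U-c\xi^2+\tau\xi$ is subharmonic and bounded above in the half-plane. By the Phragm\'en--Lindel\"of principle it does not exceed $\sup U$. Letting $\tau\to\infty$ gives a contradiction.

By Chevalley's theorem $V$ is linear, so it is a product of copies of $\C$ and $\C^*$. Thus $K$ is generated by some functions $e^{\nu u}$, and possibly $u$. If $e^{\nu u}\in\cB$, then $\log|e^{\nu u}|$ is absolutely integrable against $dy/(1+y^2)$ on some vertical line $u=c+iy$. This forces $\nu$ to be real. So $K\subset\cE$.
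\end{proof}

The next lemma rests on the fact that real exponents cannot vary holomorphically.

\begin{lem}\label{l4}
Let $e_1(h,u),\dots,e_m(h,u)$ be meromorphic on $\C^2$, and let all $e_j(h,\cdot)$ belong to $\cE$ for every $h$ outside a countable set. Then one finitely generated subfield of $\cE$ contains all $e_j(h,\cdot)$ for uncountably many $h$.
\end{lem}
\begin{proof}
For a $\Q$-subspace $\Lambda\subset\C$, let $\cE(\Lambda)$ be the field generated over $\C$ by $u$ and $e^{\nu u}$, $\nu\in\Lambda$. The function $u$ and exponentials with $\Q$-independent exponents are algebraically independent. Therefore
\begin{equation}\label{cap}
\cE(\Lambda)\cap\cE=\cE(\Lambda\cap\R).
\end{equation}
Let $r$ be the least integer such that, for uncountably many $h$, all $e_j(h,\cdot)$ lie in a field $\cE(\Lambda_h)$ with $\dim_\Q\Lambda_h\le r$.

After a shift of $u$ we can expand $e_j=\sum_le_{jl}(h)u^l$ with meromorphic $e_{jl}$. These coefficients generate a countable field $\mathbb F$ over $\Q$. For $h_0$ outside a countable set, the expansions are valid at $h_0$ and evaluation at $h_0$ embeds $\mathbb F$ in $\C$. Choose such an $h_0$ among those in the definition of $r$. Then
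\[
e_j(h_0,u)D_j(u)=N_j(u),
\]
where $N_j,D_j$ are polynomials in $u,e^{\nu_1u},\dots,e^{\nu_ru}$, and a certain Taylor coefficient of each $D_j$ equals $1$.

Regard the $\nu_i$ and the coefficients of these polynomials as finitely many unknowns. Equating Taylor coefficients in $e_jD_j=N_j$ and adding the normalizations, we obtain a system of polynomial equations over $\mathbb F$. It is solvable in an extension of $\mathbb F$. By the Nullstellensatz it is solvable in a finite extension, and hence in functions of $h$ holomorphic on some disc.

On a smaller disc, then, all $e_j(h,\cdot)$ are rational in $u,e^{\nu_1(h)u},\dots,e^{\nu_r(h)u}$. By (\ref{cap}) and the minimality of $r$, some $\nu_i(h)$ can be non-real for only countably many $h$. So the holomorphic functions $\nu_i$ are real constants.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $F_k$ be the field of meromorphic functions on $\C^k$ generated over $\C$ by the $\gamma(x_S)$, where $\gamma\in\cB$ and $S\ne\emptyset$. We claim that
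\begin{equation}\label{claim}
g\in\cB\ \text{ and }\ g(x_1+\dots+x_k)\in F_k\quad\Longrightarrow\quad g\in\cE .
\end{equation}
This is clear for $k=1$, since $F_1=\C$. Assume it for $k$, and let $g(h+\sigma)\in F_{k+1}$, the variables being $h,x_1,\dots,x_k$. Let $F$ be the field generated by $F_k$ and all $\gamma(h+x_S)$, where $\gamma\in\cB$ and $S$ may be empty. Then $F_{k+1}$ is generated over $F$ by the functions $\gamma(\sigma)$. So for some $\gamma_i\in\cB$ and $e_i,e_i'\in F$,
\begin{equation}\label{lin}
g(h+\sigma)\sum_ie_i\gamma_i(\sigma)=\sum_ie_i'\gamma_i(\sigma),
\end{equation}
with $\sum e_i\gamma_i(\sigma)\ne0$.

The solutions $(e,e')$ of (\ref{lin}) form a vector space over $F$. Translations of $x$ that preserve $\sigma$ act as automorphisms of $F$ and preserve this space. Its basis in reduced echelon form is unique, and so is fixed by these translations. One of the basis vectors has $\sum e_i\gamma_i(\sigma)\ne0$. We may therefore assume that all $e_i,e_i'$ are functions of $(h,\sigma)$ only.

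Let $e$ be one of them. For $h$ outside a countable set, $e(h,\sigma)$ belongs to $F_k$ as a function of $x$. Fixing $x_2,\dots,x_k$ in general position shows that $e(h,\cdot)\in\cB$. By the induction hypothesis, $e(h,\cdot)\in\cE$. Lemma \ref{l4} and (\ref{lin}) now place $g(\cdot+h)$ in one finitely generated field for uncountably many $h$. By Lemma \ref{l3}, $g\in\cE$. This proves (\ref{claim}).

Let a distribution on $[0,\infty)$ be admissible. By Theorem \ref{th1}, $f(u)=\varphi(iu)$ is meromorphic. It is bounded for $\operatorname{Re}u>0$, so $f\in\cB$, and (\ref{add}) gives $f(\sigma)\in F_k$. Hence $f=N/D$ with exponential polynomials $N,D$.

It remains to arrange $D(0)\neq0$. By (\ref{add}), relation (\ref{rel}) holds for the functions $N(-i\,\cdot)$, $D(-i\,\cdot)$ with some split $A,B$. By Lemma \ref{l1} we can take $A,B$ to be polynomials in $N(-i(x_S+c))$ and $D(-i(x_S+c))$. The identity then holds on $\C^k$. At $x=(iu,0,\dots,0)$ both $A$ and $B$ become exponential polynomials in $u$, with $f=B/A$ and $A(0)\ne0$.

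Conversely, (\ref{ND}) gives $D(-i(s+t))\varphi(s+t)=N(-i(s+t))$. Both $D(-i(s+t))$ and $N(-i(s+t))$ are polynomials in $s$, $t$, $e^{i\lambda s}$, $e^{i\lambda t}$ with real $\lambda$. So Lemma \ref{l2} applies with the forms $s$ and $t$.
\end{proof}

For example, phase-type, geometric, truncated exponential and finitely supported distributions on $[0,\infty)$ are admissible. The Poisson distribution and gamma distributions of non-integer shape are not. Nor is the uniform distribution on $[0,1]$: the equality $(1-e^{-u})D=uN$ forces every polynomial coefficient of $D$ to be divisible by $u$.

\medskip
{\it We pass to question 2).} The auxiliary distributions of Lemma \ref{l2} are no longer available, and a parity obstruction appears.

\begin{thm}\label{th3}
Let $X>0$ have a density which is infinitely differentiable on $(0,\infty)$, and let $f$ be its Laplace transform. The following are equivalent.
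\begin{enumerate}
\item[(a)] There are independent forms (\ref{forms}) satisfying (S) in which $X_1,\dots,X_n$ are independent copies of $X$.
\item[(b)] The function $f$ is rational, and its zero at infinity has odd order.
\item[(c)] There is a finitely valued random matrix with non-negative integer entries, satisfying (S), with the following property. For arbitrary i.i.d. real $X_1,\dots,X_n$, the forms (\ref{forms}) are independent if and only if $X_1\stackrel{d}{=}cX$ for some $c\in\R$.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (c) implies (a).

\emph{(a) implies (b).} Let $\mu$ be the distribution of $X$. By Theorem \ref{th2}, $f=N/D$. Exponential polynomials are the Laplace transforms of generalized functions with finite support. We may suppose that the least exponent of $D$ is $0$, with polynomial coefficient $Q\neq0$. Then $N=Df$ has no negative exponents. Let $P$ be its coefficient at the exponent $0$.

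Let $\nu$ be the generalized function supported on $[0,\infty)$ with Laplace transform $P/Q$. It is smooth on $(0,\infty)$. For some $\epsilon>0$ we have $Q(d/dx)(\mu-\nu)=0$ on $(-\infty,\epsilon)$. Since $\mu-\nu$ vanishes on $(-\infty,0)$, it vanishes on $(-\infty,\epsilon)$, and so it is smooth on $\R$. Therefore
\[
QD\,(f-P/Q)=QN-PD
\]
is the transform of a generalized function which is both smooth and finitely supported. It must be zero, and $f=P/Q$.

Thus $f(u)\sim c_0u^{-d}$ at infinity, with $c_0>0$ and $d\ge1$. Let $z$ be a pole of $f$. In terms of $f$, equation (\ref{ind}) is an identity $Af(as+bt)=B$ of rational functions. By (S), neither $A$ nor $B$ has a pole along the line $as+bt=z$. So $A$ vanishes on this line. But $A$ is a combination with positive coefficients of products of the functions $f(\ell_i)$. Suppose that $d$ is even, and move to infinity along the line in the real direction $(b,-a)$, with parameter $\tau$. Each $f(\ell_i)$ is asymptotic to a positive multiple of $\tau^{-d}$, so $A\neq0$ for large $\tau$. Hence $d$ is odd.

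\emph{(b) implies (c).} We proceed in four steps.

\emph{1. A positive relation.} Let $z$ be a pole of $f$, so $z\notin[0,\infty)$. We find a non-zero polynomial $A_z$ with non-negative coefficients in the functions $f(\lambda s)$, $f(\lambda t)$, with rational $\lambda>0$, which vanishes on the complex line $s+t=z$. (The general question of positive polynomials in an ideal is treated in \cite{ET}. Here a direct argument suffices.)

At every point of this line, including infinity, one of the functions $f(\lambda s)$, $f(\lambda t)$, $f(s)/f(t)$ takes a value outside $[0,\infty]$. Indeed, at infinity $f(s)/f(t)=(-1)^d=-1$. At a finite point, suppose that $f(\lambda s)\in[0,\infty]$ for all rational $\lambda>0$. Small $\lambda$ show that $s$ is real, because $f'(0)<0$. Large $\lambda$ show that $s\ge0$, because $d$ is odd. The same cannot also hold for $t$, since $s+t=z$.

By compactness, finitely many of these functions, say $\psi_1,\dots,\psi_q$, have the same property. If some $\psi_j\equiv-1$ on the line, we use the relation $1+\psi_j=0$. Otherwise put $y_j=1/(1+\psi_j)$. The finite values of $(y_1,\dots,y_q)$ on the projective line form a Zariski closed subset of $\C^q$ disjoint from $[0,1]^q$. Let $P_i=0$ be its equations, and let $\bar P_i$ have the conjugate coefficients. The real polynomial $\sum P_i\bar P_i$ vanishes on this set and is strictly positive on the cube.

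By Bernstein's theorem, a polynomial strictly positive on the cube is, for large $M$, a combination with positive coefficients of the products $\prod_jy_j^{m_j}(1-y_j)^{M-m_j}$. Multiplying by $\prod_j(1+\psi_j)^M$, we get a polynomial in the $\psi_j$ with positive coefficients which vanishes on the line. In either case, multiplication by a power of $f(t)$ gives $A_z$.

\emph{2. Separation of variables.} Let $A$ be the product of the $A_z$ over all poles of $f$, counted with multiplicity, and put $B=Af(s+t)$. Let $\Lambda$ be a finite set of positive rationals containing those used in $A$. Let $U$ be the complex plane without the zeros and poles of the functions $f(\lambda s)$, $\lambda\in\Lambda$. The rational function $B$ is regular on $U\times U$.

The map $s\mapsto(f(\lambda s))_{\lambda\in\Lambda}$ from $U$ to $(\C^*)^\Lambda$ is proper, since $f(\infty)=0$. Write $f=P/Q$ in lowest terms. As $f'(0)\ne0$, the equations $P(\lambda s)Q(\lambda s')=P(\lambda s')Q(\lambda s)$, taken for all rational $\lambda>0$, imply $s=s'$. For the same reason the polynomials $(P'Q-PQ')(\lambda s)$ have no common zero. By Hilbert's basis theorem, finitely many $\lambda$ suffice in both statements.

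After enlarging $\Lambda$, our map is therefore a proper injective immersion, that is, a closed embedding of algebraic varieties. So every regular function on $U$ is a Laurent polynomial in the $f(\lambda s)$. Multiplying $A$ by a monomial, we arrive at
\[
A(s,t)f(s+t)=\sum_{i,j}c_{ij}\,m_i(s)m_j(t),
\]
where the $m_i(s)$ are monomials in the $f(\lambda s)$. Taking real parts for real $s,t$, we may assume that the $c_{ij}$ are real.

\emph{3. The forms.} Put $g=\sum m_i$ and choose $\epsilon>0$ with $\epsilon c_{ij}<1$ for all $i,j$. Then
\[
\epsilon A(s,t)f(s+t)+\sum_{i,j}(1-\epsilon c_{ij})\,m_i(s)m_j(t)=g(s)g(t).
\]
After division by $g(0)^2$, the left side is a convex combination of monomials. To each monomial assign a matrix. Its first column is $(1,1)$ if the factor $f(s+t)$ is present, and $(0,0)$ otherwise. Each factor $f(\lambda s)$ or $f(\lambda t)$ gives a further column $(\lambda,0)$ or $(0,\lambda)$. Add zero columns to make the sizes equal, and select each matrix with the weight of its monomial. Condition (S) holds, and for copies of $X$ the joint Laplace transform of the forms factorizes. Multiplying by a common denominator makes the entries integers. The forms remain independent for copies of $cX$.

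\emph{4. Uniqueness.} Suppose that these forms are independent for some i.i.d. real $X_j$. By Theorem \ref{th1}, $X_1$ has an exponential moment, so its moments determine its distribution. For $m\ge2$ the equality
\[
\E(L_1+L_2)^m=\sum_l\binom ml\E L_1^l\,\E L_2^{m-l}
\]
is linear in $\E X_1^m$ and otherwise involves only lower moments. The coefficient of $\E X_1^m$ is $\E\sum_j\bigl((a_j+b_j)^m-a_j^m-b_j^m\bigr)>0$. So $\E X_1$ determines all the moments, and $X_1\stackrel d=cX$ with $c=\E X_1/\E X$.
\end{proof}

In particular, a gamma distribution has property (c) exactly when its shape parameter is an odd integer. The exponential distribution is the first member of this series.

\section{Concluding remarks}\label{s3}

Neither restriction on the coefficients can simply be omitted. Split each exponential variable in (\ref{kv}) into two independent gamma variables of shape $1/2$. This gives independent forms in four i.i.d. variables which violate (S), and the characteristic function of the variables is not meromorphic. Next, let $X$ have a gamma distribution of any shape $\alpha$, and let $\xi$ be an independent beta variable with parameters $(\alpha/2,\alpha/2)$. Then $\xi X$ and $(1-\xi)X$ are independent. So meromorphy also fails for coefficients with infinitely many values.

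On the whole line Theorem \ref{th1} gives a criterion, but we have not obtained an explicit list like (\ref{ND}). Such a list would have to be considerably longer. For small $\epsilon>0$,
\[
\varphi(u)=\frac1{1+u^2}+\epsilon u^2e^{-u^4}
\]
is a characteristic function, because the inverse Fourier transform of $u^2e^{-u^4}$ decreases faster than any exponential. For $k=5$ the function $e^{-\sigma^4}$ splits. By Lemma \ref{l1} and Theorem \ref{th1}, this distribution is admissible. Thus the bound two on the degree of the exponent, which Marcinkiewicz's theorem supplies for constant coefficients, does not persist for random ones. It would be interesting to know whether all admissible characteristic functions can be expressed through exponentials, theta functions and their derivatives, taken at polynomial arguments.

\end{document}
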